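# Sharp Optimality Gaps for Temperature-Controlled Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Xu and Zhou choose the temperature of a Langevin diffusion by solving a discounted, entropy-regularized control problem. We ask how close the optimally controlled diffusion comes to the global minimum, and whether a higher temperature ceiling brings it closer. Let $\rho$ be a small discount rate and $c\ge1$ the ceiling, and let the temperature floor and the entropy weight vanish. Over confining objectives with bounded Lipschitz gradient, the worst long-run optimality gap has exact order $\rho/c$ in dimension one, $\rho$ in dimension two, and $(\rho/\ln(1/\rho))^{2/d}$ in dimension $d\ge3$. Thus raising the ceiling improves the worst-case order only on the line. In higher dimensions the upper bounds come from an explicit temperature field whose probability current does not depend on the objective. The lower bounds come from local minima that it never pays to leave, however much heat is available.

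## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a non-convex function with minimum value $f^*$. The Langevin diffusion searches for a minimizer by perturbing the gradient flow with noise, whose intensity is called the temperature. Gao, Xu and Zhou [7] treat the temperature as a control with values in an interval $[a,c]$. They minimize the integral of $f$ along the path, discounted at rate $\rho$, and they smooth the resulting bang-bang rule with an entropy term of weight $\lambda$, following [15]. They advise choosing $c$ large enough to surmount all barriers, and they report a successful one-dimensional experiment with $c=500$.

Optimality for this criterion does not by itself say that the diffusion approaches $f^*$. Leaving a local minimum has an immediate cost and a delayed reward, so a controller who discounts may prefer to stay. This raises two questions. *How far above $f^*$ can the optimally controlled diffusion remain? Does the gap disappear when the ceiling is high enough?*

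Later work on the model leaves these questions open. Tang, Zhang and Zhou [14] prove well-posedness of the Hamilton–Jacobi–Bellman (HJB) equation and a rate of convergence as $\lambda\to0$. They also show that the optimal process has a steady state, which is neither a Dirac mass nor a Gibbs measure for $f$. Wang, Li, Wang and Zhang [16] solve the equation numerically. For a semi-discrete transport energy, Gu, Guo and Zhang [9] prove that the best value seen by the Euler scheme tends to the minimum. As they stress, this holds for every bounded temperature rule with a positive floor. We know of no previous quantitative bound on the optimality gap of the HJB feedback.

More is known about prescribed temperatures. At a small constant temperature $b$, the equilibrium gap is $O(b\ln(1/b))$ [13], but reaching equilibrium can take a time exponential in $1/b$. Temperatures that increase with the value of $f$ lower the effective barriers [2, 5]. Engquist, Ren and Yang [3, 4] obtain algebraic rates with such rules when the global minimizer is unique and nondegenerate. Optimal control of the drift, a different mechanism, is studied in [10].

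We answer both questions in every dimension, with no nondegeneracy assumption. When $a$ and $\lambda$ vanish and $\rho$ is small, the worst long-run gap has exact order
$$
\frac{\rho}{c}\quad(d=1),\qquad\quad \rho\quad(d=2),\qquad\quad \Big(\frac{\rho}{\ln(1/\rho)}\Big)^{2/d}\quad(d\ge3),
$$
uniformly in $c\ge1$. The upper bounds follow from estimates for fixed positive $a,\lambda$ and finite times. We also bound the value function by an integral over a sublevel set, with an explicit constant. In the plane this bound is the area of the set divided by $4\pi$, however many wells it contains.

The difference between one and two dimensions is already visible in the example of [7]. If a second coordinate contributing $y^2$ is added to that double well, the optimal unregularized control with zero floor never leaves the wrong well, for any ceiling.

Testing an HJB equation against an occupation measure is a classical idea [6], and densities that are negative powers of $f-f^*$ appear in [4]. Our new ingredient is to subtract a Green function from a value-dependent temperature rule. This produces a prescribed probability current toward the minimizer in any landscape. Our one-dimensional argument uses the link between volatility control and convex envelopes [12].

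Section 2 sets up the problem and states the main theorem. Section 3 proves the upper bounds. Section 4 proves the lower bounds and treats the double well. Section 5 concludes.

## 2. Problem Background and Formulation

### 2.1. The controlled diffusion

**Assumption 2.1.** For a fixed $L\ge1$, the objective belongs to the class $\mathcal F_d(L)$ of functions $f\in C^1(\mathbb R^d)$ such that

1. $|\nabla f|\le L$ and $\nabla f$ is $L$-Lipschitz;
2. $x\cdot\nabla f(x)\ge|x|$ whenever $|x|\ge L$.

Fix a global minimizer $x^*$, and put $K=2L^2$. Then $|x^*|<L$ and
$$
|x|-L\le f(x)-f^*\le \tfrac L2|x-x^*|^2,\qquad f(x)-f^*\le K\ \text{ if }|x|\le L. \tag{2.1}
$$

Let $\rho,\lambda>0$ and $0<a<1\le c$. A control is an adapted process $\pi_t$ of probability densities on $[a,c]$, in the weak formulation of [7]. Write $\bar\pi_t$ for its mean. The state and the value function are
$$
dX_t=-\nabla f(X_t)\,dt+\sqrt{2\bar\pi_t}\,dW_t,\qquad X_0=x,
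$$
$$
V_\lambda(x)=\inf_\pi\ \mathbb E\int_0^\infty e^{-\rho t}\Big(f(X_t)+\lambda\int_a^c\pi_t\ln\pi_t\,du\Big)dt .
$$

We use the following known facts. The equation
$$
\rho V=f-\nabla f\cdot\nabla V+\min_{\pi}\Big\{\bar\pi\,\Delta V+\lambda\int_a^c\pi\ln\pi\,du\Big\} \tag{2.2}
$$
has a $C^2$ solution of at most linear growth [14, Theorem 8]. By the verification theorem in [7, Section 3.2], this solution is $V_\lambda$, and the minimizing density $\pi^*(u;x)\propto e^{-u\Delta V_\lambda(x)/\lambda}$ is an optimal feedback. The corresponding state process $X^*$ exists and is unique in law.

These facts are stated in [7] for $c=1$. The general case follows by replacing $f(x)$ with $f(\sqrt c\,x)/c$ and dividing $a,\lambda$ by $c$. This rescaling changes the objective, so for a given $f$ the ceiling is a real parameter.

### 2.2. The optimality gap

We measure performance up to time $T$ by
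$$
\mathrm{Gap}_T(x)=\frac1T\int_0^T\mathbb E_x\big[(f(X_t^*)-f^*)\wedge1\big]\,dt .
$$
The worst long-run gap is
$$
\mathcal E_d(\rho,c)=\sup_{f\in\mathcal F_d(L),\ |x|\le L}\ \limsup_{T\to\infty}\ \limsup_{a,\lambda\downarrow0}\ \mathrm{Gap}_T(x).
$$
Sending $a$ and $\lambda$ to zero removes the noise that is forced on the controller. Define
$$
\mathcal R_1=\frac\rho c\wedge1,\qquad \mathcal R_2=\rho\wedge1,\qquad \mathcal R_d=\Big(\frac{\rho}{\ln(e+1/\rho)}\Big)^{2/d}\wedge1\quad(d\ge3).
$$

**Theorem 2.2.** *For every $d\ge1$ there is $L_0(d)$ with the following property. If $L\ge L_0(d)$, there is $C=C(d,L)$ such that*
$$
C^{-1}\mathcal R_d\le\mathcal E_d(\rho,c)\le C\,\mathcal R_d\qquad\text{for all }\rho>0,\ c\ge1 .
$$
*The upper bound holds for all $L\ge1$, and also with the two limits interchanged. For $d\ge2$, the objective and starting point giving the lower bound can be chosen independently of $c$.*

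## 3. Upper Bounds

From now on we normalize $f^*=0$. The letter $C$ denotes positive constants that depend only on $d$ and $L$. We assume $a,\lambda\le\delta_0$, where $\delta_0=\delta_0(d,L)\le1/8$ is sufficiently small, and set
$$
b=a+\lambda,\qquad \varepsilon=a\ln\frac1a+\lambda\ln\frac c\lambda .
$$
Note that $b\le b\ln(1/b)\le\varepsilon$. Let $s_d$ be the area of the unit sphere in $\mathbb R^d$. For a function $g$, let $\bar g(R)$ be its mean over the sphere of radius $R$ about $x^*$.

### 3.1. A formal derivation

For $0<r<R$, consider the truncated Green function
$$
\Phi(x)=\int_r^R\mathbf 1_{\{|x-x^*|<t\}}\frac{dt}{s_d\,t^{d-1}} .
$$
By the divergence theorem,
$$
\int\Phi\,\Delta g\,dx=\bar g(R)-\bar g(r)\qquad\text{for }g\in C^2. \tag{3.1}
$$

A diffusion with temperature $\beta(x)$ and occupation density $p$ carries the probability current $J=-p\nabla f-\nabla(\beta p)$. Take a positive weight $w$, and set
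$$
Q(s)=\int_s^\infty w(t)\,dt,\qquad p=w(f),\qquad \beta=\frac{Q(f)-\Phi}{w(f)} . \tag{3.2}
$$
The terms containing $\nabla f$ cancel, leaving $J=\nabla\Phi$. This is a unit radial flow from the outer sphere to the inner one, whatever wells lie between them. Its expected cost should be $\int f\,w(f)\,dx$. The only constraint is that $\beta$ be an allowed temperature.

For example, suppose that $d=2$ and $f\le M|x-x^*|^2/2$. Let $r\to0$, and take $w(s)=1/(4\pi s)$ up to the level $MR^2/2$. Inside the disc of radius $R$ this gives
$$
\beta(x)=f(x)\ln\frac{M|x-x^*|^2}{2f(x)}\ \ge0,
$$
and the cost density $f\,w(f)$ is the constant $1/(4\pi)$.

The proofs below do not construct this diffusion. They only insert (3.2) into the HJB equation.

### 3.2. Estimates for the value and the gap

**Theorem 3.1.** *Let $d\ge2$. Suppose that $f(x)\le M|x-x^*|^2/2$ for all $x$, and that $c>MR^2/2$. Then, for every $\rho>0$,*
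$$
\limsup_{a,\lambda\downarrow0}\ \overline{V_\lambda}(R)\ \le\ \frac1{2s_d}\int_{\{0<f\le MR^2/2\}}\Big(\frac{2f}{M}\Big)^{1-d/2}dx .
$$
*For $d=2$, the right side is at most the area of $\{f\le MR^2/2\}$ divided by $4\pi$.*

For comparison, take $f=M|x|^2/2$. The right side is then $R^2/4$. The cost of the gradient flow from radius $R$ is $MR^2/(2\rho+4M)$, which tends to the same value as $\rho\to0$.

**Theorem 3.2.** *Let $c\ge1$, $\rho>0$, $|x|\le L$, $T\ge1/\rho$ and $\varepsilon\le1/2$.*

*(i) If $d\ge2$, then for every $h\in[\varepsilon,1/2]$,*
$$
\mathrm{Gap}_T(x)\le C\big(h+\rho N(h)\big),\qquad N(h)=\int(f+h)^{1-d/2}e^{-2f}\,dy .
$$
*If $d\ge3$, the same bound holds with $N(h)$ replaced by $h^{1-d/2}/\ln(1/h)$.*

*(ii) If $d=1$, then*
$$
\mathrm{Gap}_T(x)\le C\,\frac\rho c+C\sqrt{(1+\rho)\Big(\varepsilon+\frac\varepsilon\rho+\frac1{\rho T}\Big)} .
$$

Letting $T\to\infty$ gives the corresponding bounds for the steady state studied in [14].

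Two lemmas precede the proofs. It is convenient to work with
$$
v=V_\lambda+\frac{\lambda}{\rho}\ln(c-a).
$$
This is the value function when the entropy term is replaced by $\lambda\int\pi\ln((c-a)\pi)\,du$. That term is nonnegative, so $v\ge0$.

Let $Z$ denote the Langevin diffusion at constant temperature $b$. Itô's formula for mollifications of $f$ shows that
$$
f(Z_t)+\int_0^t\big(|\nabla f(Z_s)|^2-dLb\big)\,ds\quad\text{is a supermartingale.} \tag{3.3}
$$

**Lemma 3.3.** *There is $C_1=C_1(d,L)$ such that, with $\eta=\varepsilon+C_1b/\rho$,*
$$
\rho v\le f+\varepsilon-\nabla f\cdot\nabla v+\beta\Delta v\qquad\text{for all }\beta\in[b,c-\lambda], \tag{3.4}
$$
$$
\int_0^T\mathbb E_x\big[(f-\rho v)(X_t^*)\big]\,dt\le v(x), \tag{3.5}
$$
$$
\rho v\le f+\eta-\frac{|\nabla f|^2}{C(1+\rho)} . \tag{3.6}
$$

**Proof.** The uniform density on $[\beta-\lambda,\beta+\lambda]$ has mean $\beta$. Its modified entropy cost is $\lambda\ln((c-a)/(2\lambda))\le\varepsilon$. Inserting it into (2.2) gives (3.4).

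By (2.2), the generator of $X^*$ applied to $v$ is at most $\rho v-f$. Itô's formula and $v\ge0$ give (3.5). Localization can be removed because $f$ and $v$ grow at most linearly and the coefficients are bounded.

For (3.6), use the constant control with mean $b$. Together with (3.3), it gives
$$
\begin{aligned}
\rho v(x)&\le\varepsilon+\rho\int_0^\infty e^{-\rho t}\,\mathbb E_xf(Z_t)\,dt\\
&\le\varepsilon+f(x)+\frac{dLb}\rho-\int_0^\infty e^{-\rho t}\,\mathbb E_x|\nabla f(Z_t)|^2dt .
\end{aligned} \tag{3.7}
$$
Gronwall's inequality gives $\|Z_t-x\|_{L^2}\le(|\nabla f(x)|t+\sqrt{2dbt})e^{Lt}$. For $t\le1/(4L)$ we therefore have $\|\nabla f(Z_t)\|_{L^2}\ge\frac23|\nabla f(x)|-C\sqrt b$, and so
$$
\mathbb E_x|\nabla f(Z_t)|^2\ge\tfrac29|\nabla f(x)|^2-Cb .
$$
Restricting the last integral in (3.7) to these times proves (3.6). ∎

**Lemma 3.4.** *Let $w:[0,\infty)\to(0,\infty)$ be continuous and exponentially decaying. If the function $\beta$ in (3.2) takes its values in $[b,c-\lambda]$, then*
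$$
\bar v(R)-\bar v(r)\le\int(f+\varepsilon)\,w(f)\,dx .
$$

**Proof.** Apply (3.4) at each point with the temperature $\beta(x)$, and multiply by $w(f)$. Since $v\ge0$ and $Q'=-w$,
$$
\Phi\,\Delta v\le(f+\varepsilon)\,w(f)+\operatorname{div}\big(Q(f)\nabla v\big).
$$
Integrate against $\zeta_n(x)=\zeta(x/n)$, where $\zeta\ge0$ is a smooth cutoff equal to $1$ near the origin. The divergence term contributes $\int v\operatorname{div}(Q(f)\nabla\zeta_n)\,dx$. This tends to zero, because $v$ grows at most linearly while $Q(f)$ and $w(f)$ decay exponentially by (2.1). Now use (3.1). ∎

We also need to compare $\Phi$ with a function of $f$. If $f\le M|x-x^*|^2/2$, the substitution $s=Mt^2/2$ gives
$$
\Phi(x)\le\int_{Mr^2/2}^{MR^2/2}\mathbf 1_{\{s>f(x)\}}\,k(s)\,ds,\qquad k(s)=\frac1{s_dM}\Big(\frac{2s}M\Big)^{-d/2}. \tag{3.8}
$$

**Proof of Theorem 3.1.** Put $h=Mr^2/2$ and $H=MR^2/2$. For $0<\delta<c-H$, take
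$$
w(s)=(1+\delta)\,k(s\vee h)\,e^{-(s-H)^+/\delta}.
$$
By (3.8), $Q(f)\ge(1+\delta)\Phi$. Hence $\beta$ lies between $\frac\delta{1+\delta}(Q/w)(f)$ and $(Q/w)(f)$. Since $k$ decreases, $Q/w\le H+\delta<c$. Since $\ln w$ is Lipschitz, $Q/w$ is bounded away from zero. Thus Lemma 3.4 applies for all small $a,\lambda$.

By (3.6), $\bar v(r)\le(h+\eta)/\rho$. Consequently
$$
\limsup_{a,\lambda\downarrow0}\bar v(R)\le\frac h\rho+\int f\,w(f)\,dx .
$$
Let $\delta\to0$ and then $r\to0$. The result follows from $s\,k(s)=(2s/M)^{1-d/2}/(2s_d)$ and $v-V_\lambda\to0$. ∎

**Proof of Theorem 3.2(i).** Write $N$ for either of the two quantities in the statement. In both cases $N\ge1/C$.

*Step 1: a small ball about $x^*$.* Let $B=B(x^*,2\sqrt h)$, and start $Z$ from the uniform law on $B$. Since $f\le2Lh$ on $B$, the initial density is at most $|B|^{-1}e^{(2Lh-f)/b}$. This is the density of an invariant measure, so it dominates the law of $Z_t$ for every $t$.

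Set $\theta=(2L+1+d/2)h$. Splitting at the level $\theta$ and using $b\le1$, we get
$$
\mathbb Ef(Z_t)\le\theta+\frac{e^{-(1+d/2)h/b}}{|B|}\int f\,e^{\theta-f}dx\le\theta+Ch^{-d/2}b^{1+d/2}\le Ch .
$$
Here we used $h\ge b\ln(1/b)\ge b$. By the first line of (3.7), the mean of $\rho v$ over $B$ is at most $Ch$. Since $v\ge0$, there is $r\in[\sqrt h,2\sqrt h]$ with $\rho\bar v(r)\le Ch$.

*Step 2: larger spheres.* Let $R_0=K+2L$ and $H_0=4LR_0^2$, and take $2\sqrt h<R\le2R_0$. By (3.8) with $M=2L$, the function $\Phi$ vanishes where $f\ge H_0$, and elsewhere
$$
\Phi\le C\int_{f\vee h}^{H_0}s^{-d/2}\,ds .
$$
It follows that $2\Phi\le Q(f)$ for the weight
$$
w(s)=C\,(s+h)^{-d/2}e^{-2s}
$$
with a sufficiently large $C$.

For $d\ge3$ there is a second choice. The function $s^{1-d/2}$ decreases, so its average over $[t,H_0]$ with respect to $ds/s$ decreases in $t$. Thus, for $h\le t<H_0$,
$$
\int_t^{H_0}s^{-d/2}ds\le C\,\frac{h^{1-d/2}}{\ln(1/h)}\int_t^{H_0}\frac{ds}s .
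$$
So $2\Phi\le Q(f)$ also holds for the weight
$$
w(s)=C\,\frac{h^{1-d/2}}{\ln(1/h)}\,(s+h)^{-1}e^{-2s}.
$$

For these two weights, with $j=d/2$ and $j=1$ respectively,
$$
\frac{Q(s)}{w(s)}=\int_0^\infty\Big(1+\frac t{s+h}\Big)^{-j}e^{-2t}\,dt\in\Big[\frac hC,\frac12\Big].
$$
Hence $h/C\le\beta\le1/2$. Since $h\ge b\ln(1/b)$, we have $\beta\ge b$ when $\delta_0$ is small. Lemma 3.4 and $\varepsilon\le h$ give $\bar v(R)\le\bar v(r)+CN$. Integrating in $R$ and using Step 1,
$$
\rho\int_{B(x^*,2R_0)}v\,dx\le C(h+\rho N).
$$

*Step 3: a pointwise bound.* By (3.4), $\frac12\Delta v-\nabla f\cdot\nabla v\ge-C$ on $B(x^*,2R_0)$. For a nonnegative function satisfying this inequality, the local maximum principle [8, Theorem 9.20] gives
$$
\sup_{B(x^*,R_0)}v\le C\Big(1+\int_{B(x^*,2R_0)}v\,dx\Big).
$$
By (2.1), the closed ball of radius $R_0$ about $x^*$ contains $\{f\le K\}$. Therefore
$$
\rho v\le\omega:=C(h+\rho N)\qquad\text{on }\{f\le K\},
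$$
and we may assume $\omega\ge\varepsilon$.

*Step 4: the exterior.* If $\rho>1/(2K)$, the theorem is trivial because $\mathrm{Gap}_T\le1$. Assume then that $\rho K\le1/2$, and take $\delta_0$ so small that $dLb\le1/2$.

Start $Z$ at a point $y$ with $f(y)>K$, and let $\tau$ be its hitting time of $\{f\le K\}$. By (3.4) and Itô's formula,
$$
\rho v(y)\le\omega+\rho\,\mathbb E\int_0^\tau e^{-\rho t}f(Z_t)\,dt .
$$
Before $\tau$ we have $|\nabla f(Z_t)|\ge1$. Applying (3.3) to $e^{-\rho t}(f(Z_t)-K)$ yields
$$
\rho\,\mathbb E\int_0^\tau e^{-\rho t}f(Z_t)\,dt\le f(y)-K+(\rho K+dLb-1)\,\mathbb E\int_0^\tau e^{-\rho t}dt\le f(y)-K .
$$
Thus $\rho v\le(f-K)^++\omega$ everywhere, which means $f\wedge K\le f-\rho v+\omega$. By (3.5),
$$
\mathrm{Gap}_T(x)\le\omega+\frac{v(x)}T\le2\omega .\qquad∎
$$

**Proof of Theorem 3.2(ii).** Put $\Gamma=f+\eta-\rho v$ and $\gamma=\sqrt{(1+\rho)\Gamma}$. By (3.6), $\Gamma\ge0$ and $|f'|\le C\gamma$. We claim that
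$$
f(y)\wedge1\le C\rho/c+C\gamma(y)\qquad\text{for all }y\in\mathbb R. \tag{3.9}
$$
This is clear if $\gamma(y)\ge1$. It is also clear if $|y|\ge L$, since then $|f'(y)|\ge1$. By symmetry, it remains to treat $x^*<y<L$ with $\gamma(y)<1$.

Let $S(z)=\int_{x^*}^ze^{2f/c}$ be the scale function at temperature $c/2$. On $[-L,L+1]$ we have $1\le S'\le C$, and (3.4) gives
$$
\frac{d^2v}{dS^2}=e^{-4f/c}\Big(v''-\frac2cf'v'\Big)\ge-\frac Cc .
$$
For $s\in(0,1]$, put $p=1-S(y)/S(y+s)$, so that $p\ge s/C$. The lower bound on the second derivative implies
$$
v(y)\le p\,v(x^*)+(1-p)\,v(y+s)+Cp/c .
$$
Now use $\rho v\le f+\eta$ and $f(y+s)\le f(y)+|f'(y)|s+Ls^2$. We obtain
$$
p\,\big(f(y)-C\rho/c\big)\le\Gamma(y)+|f'(y)|\,s+Ls^2 .
$$
Taking $s=\gamma(y)$, or letting $s\to0$ if $\gamma(y)=0$, proves (3.9).

By (3.5) and (3.6), the time average of $\mathbb E\,\Gamma(X_t^*)$ over $[0,T]$ is at most $\eta+(K+\eta)/(\rho T)$. Averaging (3.9) and applying Jensen's inequality finishes the proof. ∎

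**Proof of the upper bound in Theorem 2.2.** For $d=1$, use Theorem 3.2(ii). For $d\ge2$, only small $\rho$ needs attention, and we take $h=\mathcal R_d$ in Theorem 3.2(i). If $d=2$, then $N(h)=\int e^{-2f}\le C$. If $d\ge3$, then
$$
\frac{\rho\,h^{1-d/2}}{\ln(1/h)}=h\,\frac{\ln(e+1/\rho)}{\ln(1/h)}\le Ch .
$$
These estimates allow the two limits to be taken in either order. ∎

**Remark 3.5 (Dependence on the landscape).** The quantity $N(h)$ depends only on the volumes of the sublevel sets of $f$. It is large only when $f$ is nearly minimal on a large set. Similar integrals govern the query complexity of certified Lipschitz optimization [1].

## 4. Traps and an Example

### 4.1. Lower bounds

The following lemma certifies that a critical point is not worth leaving.

**Lemma 4.1.** *Let $f\in\mathcal F_d(L)$ and $\nabla f(m)=0$. Suppose that $u\in C^2$ has bounded gradient, that $\rho u(m)=f(m)$, and that for some $\delta>0$,*
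$$
f-\rho u-\nabla f\cdot\nabla u+\beta\Delta u\ \ge\ \delta\beta\,\mathbf 1_{B(m,\delta)}\qquad\text{on }\mathbb R^d,\text{ for all }\beta\in[0,c]. \tag{4.1}
$$
*If $X^*_0=m$, then $\sup_{t\le T}|X_t^*-m|\to0$ in probability as $a,\lambda\downarrow0$, for every $T$. In particular, $\mathrm{Gap}_T(m)\to f(m)\wedge1$.*

**Proof.** For any adapted temperature $\beta_t\in[0,c]$, Itô's formula and (4.1) give
$$
\mathbb E_m\int_0^\infty e^{-\rho t}f(X_t)\,dt\ge\frac{f(m)}\rho+\delta\,\mathbb E_m\int_0^\infty e^{-\rho t}\beta_t\mathbf 1_{B(m,\delta)}(X_t)\,dt . \tag{4.2}
$$
For $X^*$, the left side is at most $v(m)\le(f(m)+\eta)/\rho$. Let $\tau$ be the exit time of $X^*$ from $B(m,\delta)$. Then
$$
\mathbb E\int_0^{T\wedge\tau}\bar\pi_t^*\,dt\le\frac{e^{\rho T}\eta}{\rho\delta}\longrightarrow0 .
$$
Since $|\nabla f(x)|\le L|x-m|$, the inequalities of Doob and Gronwall give $\mathbb E\sup_{t\le T\wedge\tau}|X_t^*-m|^2\to0$. This also forces $\mathbb P(\tau\le T)\to0$. ∎

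If (4.1) holds for every $c$, then $u$ is subharmonic. On the line this means convex, and every critical point of a convex function is a global minimizer. In higher dimensions a subharmonic function can have a saddle, and we place the trap there.

**Proof of the lower bound in Theorem 2.2.** Set $h=\kappa\mathcal R_d$, where $\kappa=\kappa(d)>0$ is small. We construct $f$ with $f^*=0$ and $f(0)=h$, and verify Lemma 4.1 at $m=0$. In this proof all constants depend only on $d$.

*The case $d=1$.* Fix a smooth $F\ge0$ that vanishes exactly at $0$ and $1$, equals $x^2$ near $0$, and equals $|x|$ for $|x|\ge2$. Fix a smooth $\chi\ge0$, supported in $[-\frac12,\frac12]$, that equals $1+x^2$ on $[-\frac14,\frac14]$. Put
$$
f=F+h\chi,\qquad u=h\chi/\rho .
$$
Then $f\in\mathcal F_1(L_0)$ for a fixed $L_0$. Moreover $|f'\chi'|\le CF$ and $(\chi'')^-\le CF$. The left side of (4.1) is therefore at least
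$$
\Big(1-\frac{C(1+c)h}\rho\Big)F+\frac{2h\beta}\rho\,\mathbf 1_{\{|x|<1/4\}} .
$$
Since $h\le\kappa\rho/c$, this proves (4.1) for small $\kappa$.

*The case $d\ge2$: the objective.* Fix a unit vector $e_1$, and let $D_s=B(e_1,s)\cup B(-e_1,s)$. For $s\le1/2$, choose smooth cutoffs $0\le\chi_s\le1$ that equal $1$ on $D_{s/2}$, vanish outside $D_s$, and satisfy $|\nabla^j\chi_s|\le Cs^{-j}$ for $j=1,2$.

Fix a smooth $F\ge0$ that vanishes exactly on $\{0\}\cup\overline{D_{1/8}}$, equals $|x|^2$ near $0$, and equals $|x|$ for $|x|\ge2$. Put $r=\sqrt h$, and define $\ell$ by $h=\ell^{-2}e^{-\ell}$. For small $\kappa$ we have $r<1/16$ and $1\le\ell\le\ln(1/h)$. Let
$$
f=h+F+\ell^{-2}\chi_{1/2}\,e^{-\ell\chi_{1/8}}-2h\chi_r .
$$
The first two derivatives of $f$ are bounded independently of $h$, so $f\in\mathcal F_d(L_0)$ for a fixed $L_0$.

Near $0$ we have $f=h+|x|^2$. On $D_{1/16}$ we have $f=2h(1-\chi_r)$, and elsewhere $f\ge h$. Thus $f^*=0$, and the minimum is attained in two narrow wells, each surrounded by a plateau.

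*The certificate.* Let $G(t)=\int_t^1s^{1-d}ds$, and set
$$
P(x)=G(|x-e_1|)+G(|x+e_1|)-\tfrac12\big(\sqrt{1+|x|^2}-1\big).
$$
Then $P(0)=0$, $\nabla P(0)=0$, and $\Delta P<0$ away from $\pm e_1$. On $D_{1/4}$ we have $P\ge\ln(16/9)-1/3>0$. On $D_r$ we have $P\ge G(r)/2$ when $\kappa$ is small.

Choose a smooth, concave, nondecreasing $\phi$ with $\phi(s)=s$ for $s\le1/2$ and $\phi(s)=1$ for $s\ge3/2$. Define
$$
u=\frac h\rho\Big(1-\phi\Big(\frac{4P}{G(r)}\Big)\Big),\qquad A=\frac{4h}{\rho\,G(r)} .
$$
The function $u$ vanishes on $D_r$, is smooth, and has bounded gradient. It satisfies $\rho u(0)=h$ and $\Delta u\ge0$, with $\Delta u>0$ near $0$. Hence (4.1) holds for every $c$ once we show that $\rho u+\nabla f\cdot\nabla u\le f$.

This is clear on $D_r$. Elsewhere we have $\rho u\le h+\rho AP^-$ and $|\nabla u|\le A|\nabla P|$, so it suffices to prove
$$
A\big(\rho P^-+|\nabla f|\,|\nabla P|\big)\le f-h . \tag{4.3}
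$$
We check three regions.

1. On $D_{1/16}\setminus D_r$ we have $P>0$ and $\nabla f=0$, so the left side of (4.3) vanishes. The right side equals $h$.

2. On $D_{1/4}\setminus D_{1/16}$ we have $P>0$, $|\nabla P|\le C$ and $f-h=F+g$, where $g=\ell^{-2}e^{-\ell\chi_{1/8}}$. Clearly $|\nabla g|\le C\ell g$. On $D_{1/8}$ the gradient of $F$ vanishes. Outside $D_{1/8}$ we have $g=\ell^{-2}$, and since $F$ is nonnegative with bounded Hessian,
$$
|\nabla F|\le C\sqrt F\le C\ell\,(F+\ell^{-2}).
$$
Thus $|\nabla f|\le C\ell(f-h)$ throughout this region, and (4.3) holds if $A\ell$ is small.

3. Outside $D_{1/4}$ we have $f-h\ge F\ge(|x|^2\wedge|x|)/C$. Both $|P|$ and $|\nabla f||\nabla P|$ are at most $C(|x|^2\wedge|x|)$ there. So (4.3) holds if $A+\rho A$ is small.

It remains to check that $\rho A$ and $A\ell$ are small. The quantity $\rho A=4h/G(r)$ tends to zero with $\kappa$. If $d=2$, then $G(r)=\frac12\ln(1/h)$, and $A\ell\le8h/\rho\le8\kappa$. If $d\ge3$, then
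$$
A\ell\le\frac{C\,h^{d/2}\ln(1/h)}\rho\le C\kappa^{d/2}\big(1+\ln(1/\kappa)\big).
$$
So a single $\kappa(d)$ works for all $\rho$ and $c$. Lemma 4.1 gives $\mathcal E_d(\rho,c)\ge\kappa\mathcal R_d$. ∎

**Remark 4.2 (The curse of dimensionality).** Inequality (4.2) holds for every bounded adapted temperature. In the examples with $d\ge3$, no such control can bring the expected gap below $h$ at an independent exponential time, unless that time has mean at least of order $h^{-d/2}/\ln(1/h)$. The exponent $d/2$ is the one in the black-box complexity of smooth global optimization [11]. Here it arises although the controller knows $f$ completely. An efficient HJB solver would therefore not remove it.

### 4.2. The double well in two dimensions

The experiment in [7] uses $\rho=5/4$ and
$$
F(x)=\begin{cases}-12x-52,&x\le-6,\\ 2(x+3)^2+2,&-6<x\le-2,\\ 8-x^2,&-2<x\le2,\\ (x-4)^2,&2<x\le6,\\ 4x-20,&x>6.\end{cases}
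$$
It starts at the local minimizer $-3$, where $F=2$. Since $F\in\mathcal F_1(12)$, Theorem 2.2 shows that the long-run gap is $O(1/c)$ as $a,\lambda\downarrow0$. One additional convex coordinate changes the outcome.

**Proposition 4.3.** *Let $f(x,y)=F(x)+y^2$, $\rho=5/4$ and $X_0=(-3,0)$. Every bounded adapted temperature $\beta_t\ge0$ satisfies*
$$
\mathbb E\int_0^\infty e^{-\rho t}f(X_t)\,dt\ge\frac85+\frac1{21}\,\mathbb E\int_0^\infty e^{-\rho t}\beta_t\,dt .
$$
*Hence, for every $c$, the unique optimal control of the unregularized problem with temperatures in $[0,c]$ is $\beta\equiv0$. It stays at the suboptimal minimum forever.*

**Proof.** Put $z=x+3$ and $u=\frac85-\frac16z^2+\frac4{21}y^2$. Then $\Delta u=\frac1{21}$, and
$$
\rho u+\nabla f\cdot\nabla u-f=2-\tfrac5{24}z^2-\tfrac13zF'(x)-F(x)=:q(z).
$$
We claim that $q\le0$.

- For $z\le1$ and for $z\ge9$, we have $F\ge2$ and $zF'\ge0$.
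- For $5\le z\le9$, we have $q=-\frac{15}8z^2+\frac{56}3z-47$, whose discriminant is negative.
- For $1\le z\le5$, the function $q$ is a convex quadratic, and it is nonpositive at both endpoints by the previous two cases.

The second moments of $X_t$ grow at most polynomially. Itô's formula for $e^{-\rho t}u(X_t)$ now gives the inequality. Staying at $X_0$ costs exactly $8/5$. ∎

## 5. Conclusion

We have determined, up to constants, the worst optimality gap that discounted temperature control can leave behind. On the line, a high ceiling makes the value function almost convex, and the gap vanishes as $c\to\infty$ for every discount rate. In higher dimensions, isotropic heating cannot rule out subharmonic certificates with saddles. The worst-case accuracy is then set by the discount rate and cannot be improved in order by raising the ceiling.

Our upper bounds hold for both orders of the limits, so they cover the steady state. Our lower bounds send $a,\lambda\to0$ before $T\to\infty$. We have not shown that the same rates are sharp for the steady state, which also depends on rare transitions between wells.
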